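\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption #1} }
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.} }
\newcommand{\eop}{\hfill$\square$}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}

\begin{document}

\title{When Do Independent Uniform Residuals Certify\\ a Dynamic Discrete Choice Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adequacy checks for dynamic discrete choice models ask whether the randomized probability integral transforms of the outcomes are iid uniform. We study how much misspecification survives such a check when all lags are used. For binary models with one lagged outcome and iid exogenous covariates, we find the supremum of the Kullback--Leibler divergence rates of stationary ergodic alternatives whose transforms are exactly iid uniform. It is the smaller of the model's conditional outcome entropy and the entropy of a covariate. The one exception occurs when the forecast probability reveals the lagged outcome, and then only the entropy of the covariate given the forecast counts. For a probit or logit with index $\alpha+\beta X_t+\delta Y_{t-1}$, $\beta\neq0$, and an iid regressor with positive density on a support interval of length $\lambda$, the result is all or nothing. If $|\delta|\ge|\beta|\lambda$, no alternative escapes. Otherwise the outcomes can be almost deterministic while the transforms remain iid uniform. The latter conclusion also holds for single-index ordered models with finitely many lagged outcomes, nonzero slopes and a Gaussian AR(1) regressor. Under standard conditions on the estimator, Kolmogorov--Smirnov and Cram\'er--von Mises tests of every fixed order remain inconsistent against these alternatives when the parameters are estimated.
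\end{abstract}

\section{Introduction}

Probit and logit models with lagged outcomes are a common way to forecast recessions, policy moves and other discrete events. The simplest one, as in Dueker (1997), assigns to the event $Y_t=1$ the probability
\begin{equation}\label{eq:probit}
p_t=G(\alpha+\beta X_t+\delta Y_{t-1}),
\end{equation}
given the current regressor and the past of both series. Here $G$ is a continuous, strictly increasing cdf. Ordered models replace the single threshold by several.

Kheifets and Velasco (2013) check such a model by adding independent noise to each outcome and applying the conditional probability integral transform (PIT). Under correct specification the transforms are iid uniform. Their statistics, which extend those of Kheifets (2015) for continuous data, compare the joint empirical distribution of several transforms with the uniform one. They describe the test as consistent, derive its local power and call for more powerful versions. Kheifets and Velasco (2017) gain power by integrating the noise out. More lags, other weights and other functionals of the transforms could also be tried. How far this can go depends on which false models have transforms that are \emph{exactly} iid uniform.

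Without covariates there are none, because the transforms and the initial condition determine the outcomes. This is the argument of Rosenblatt (1952). With covariates there are some. Hamill (2001) and Gneiting, Balabdaoui and Raftery (2007) exhibit forecasters who ignore or distort a relevant variable and still have iid uniform transforms. Mitchell and Wallis (2011), Tsyplakov (2014) and Str\"ahl and Ziegel (2017) discuss how calibration depends on the information set. The result closest to ours is due to Gneiting and Ranjan (2013): the randomized PIT of a single binary outcome is uniform if and only if $E(Y_t|p_t)=p_t$. We know of no earlier criterion saying for which dynamic models with covariates the iid uniform property is sufficient, or of a formula for the damage when it is not.

Two mechanisms decide the matter. In a binary model, iid uniform transforms force every product of forecast errors to have mean zero given the forecasts. If each forecast reveals the preceding outcome, all factors but the last are known and can be cancelled, and a martingale property remains. Suppose instead that some forecasts can arise from either value of the lagged outcome. Then the model occasionally forgets its state. The covariates observed before such a date are independent of all the transforms and of the later states, so the true process can use them in place of its shocks without being noticed. It does not matter how rare these dates are.

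Our contributions are the following. 1) We give a condition under which iid uniform transforms imply correct specification. It covers ordered models with finitely many lagged outcomes and arbitrary covariate dynamics, and it holds generically when the covariates take finitely many values. 2) For binary models with one lag and nondegenerate iid exogenous covariates we give a necessary and sufficient condition, together with the exact worst-case divergence that the transforms can hide. 3) For single-index ordered models with nonzero slopes and a Markov regressor with continuous positive transition density, we construct almost deterministic outcomes whose transforms are iid uniform. This includes all three specifications simulated by Kheifets and Velasco (2013). 4) We show that, under standard conditions, estimating the parameters does not restore the consistency of their empirical process tests of fixed order. Against our alternatives the nonrandomized statistics of 2017 do not diverge either.

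The constructions borrow known devices. These are the splitting of Athreya and Ney (1978) and Nummelin (1978), the interval algorithm of Han and Hoshi (1997), and the reuse of randomness in bits-back coding (Hinton and van Camp, 1993) and in repeated games (Gossner and Vieille, 2002). When $p_t$ is constant, our formula reduces to the familiar fact that a source can causally simulate an iid sequence of smaller entropy; see Ornstein and Weiss (1975) for a much deeper version. The new difficulty is that the source also enters the forecasts, and so leaks into the transforms.

Section 2 defines the statistics and shows what they identify. Section 3 determines what they miss. Section 4 gives closed-form examples, and Section 5 concludes. Proofs of the numbered results are in the Appendix.

\section{Test statistics}

Let $Y_t\in\{0,\ldots,J\}$ and $X_t\in\mathbb R^d$, and let $\Omega_t=\{X_t,X_{t-1},\ldots;Y_{t-1},Y_{t-2},\ldots\}$. Fix $m\ge1$ and put
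\[
S_t=(Y_{t-1},\ldots,Y_{t-m}),\qquad W_t=(X_t,S_t).
\]
The model specifies probabilities $p_\theta(y|w)>0$ with cdf $F_\theta(j|w)$, where $F_\theta(-1|w)=0$. Static models are those that do not depend on $S_t$. We fix a parameter value $\theta_0$ and omit it from the notation. The hypothesis is
\[
H_0:\quad \Pr(Y_t=y|\Omega_t)=p(y|W_t)\quad\text{for all }y.
\]
When $J=1$ we write $p_t=p(1|W_t)$.

Let $Z_t$ be iid uniform on $[0,1]$ and independent of the data. The randomized PIT is
\[
U_t=F(Y_t-1|W_t)+Z_t\,p(Y_t|W_t).
\]
The empirical process of order $n$ is
\[
V_{nT}(r)=\frac1{\sqrt T}\sum_{t=n}^T\Big[\prod_{i=1}^n1\{U_{t-i+1}\le r_i\}-\prod_{i=1}^nr_i\Big],\qquad r\in[0,1]^n.
\]
We write $\hat U_t$ and $\hat V_{nT}$ when $\theta_0$ is replaced by an estimator $\hat\theta$. Up to normalization, the statistics of Kheifets and Velasco (2013) are the supremum norm and the squared $L^2$ norm of $\hat V_{nT}$, or of its sections for pairs of dates. The nonrandomized processes of Kheifets and Velasco (2017) are $E(\hat V_{nT}|\text{data})$ for $n=1,2$.

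The first result needs neither stationarity nor exogeneity.

\begin{prop}\label{prop:id}
(a) Let $J=1$ and let $\mathcal T$ be a finite nonempty set of dates. If the $U_t$, $t\in\mathcal T$, are iid uniform, then
\begin{equation}\label{eq:prod}
E\Big[\prod_{t\in\mathcal T}(Y_t-p_t)\,\Big|\,p_t,\ t\in\mathcal T\Big]=0 .
\end{equation}
If $\mathcal T=\{1,\ldots,n\}$ and each $Y_{t-1}$ is almost surely a function of $p_t$, then $E(Y_n|p_1,\ldots,p_n)=p_n$.

(b) Let $\mathcal W$ be a Borel set containing every $W_t$ almost surely. Suppose that $(w,j)\mapsto F(j|w)$ is one-to-one on $\mathcal W\times\{0,\ldots,J-1\}$. If $J\ge2$, suppose also that $p$ is bounded away from zero on $\mathcal W$. If $U_1,\ldots,U_n$ are iid uniform, then
\[
\Pr(Y_n=y|W_1,\ldots,W_n)=p(y|W_n)\quad\text{for all }y.
\]
In particular, if the two-sided sequence $(U_t)$ is iid uniform, then $H_0$ holds.
\end{prop}

The case $n=1$ of (a) is the result of Gneiting and Ranjan (2013). Part (b) applies to ordered probit and logit models with an index linear in $W_t$ and finitely many covariate values, for all parameters outside finitely many hyperplanes. It makes the family of tests consistent. Suppose that the data are stationary and ergodic, that $\hat\theta\to\theta_0$ in probability, and that $F_\theta\to F$ uniformly as $\theta\to\theta_0$. If $H_0$ fails, then for some $n$ the ergodic theorem gives $T^{-1/2}\hat V_{nT}$ a nonzero continuous uniform limit, so both statistics diverge. This covers every omitted lag of the covariates, although the tests never condition on a covariate.

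\section{Limits of the specification tests}

We first state the assumptions and definitions. Assumptions 1 and 2 describe two separate settings.

\ass{1} (Binary model, independent covariates.) $J=m=1$, and the $X_t$ are iid with an arbitrary law $\mu$ on $\mathbb R^d$.

\ass{2} (Single index, Markov covariate.) $J$ and $m$ are arbitrary. The sequence $X_t$ is a stationary Markov chain on $\mathbb R$ with a jointly continuous, strictly positive transition density $f(x'|x)$. The probabilities $p(y|W_t)$ depend on $W_t$ only through $\pi_t=a(S_t)+b(S_t)X_t$, and $b(s)\ne0$ for all $s$.

\medskip
In both settings $X$ is a mixing Markov chain, and we write $M$ for its kernel. Call a law $Q$ of $(X_t,Y_t)_{t\in\mathbb Z}$ \emph{admissible} if it is stationary and ergodic and the conditional law of $X_t$ given $(X_r,Y_r)_{r<t}$ is $M(X_{t-1},\cdot)$. The covariates thus keep their law and receive no feedback from the outcomes. Call $Q$ \emph{invisible} if $(U_t)$ is iid uniform under $Q$. Under an invisible law, every test computed from $U_1,\ldots,U_T$ rejects with exactly its null probability, for every $T$.

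The null law $P$ is obtained by drawing $(U_t)$ iid uniform, independently of $X$, and setting
\begin{equation}\label{eq:null}
Y_t=\min\{j:F(j|W_t)\ge U_t\}.
\end{equation}
Any $m$ successive dates with $U_t\le\min_sp(0|X_t,s)$ reset the lagged outcomes to zero. Hence \eqref{eq:null} has a unique solution, which is a function of the present and past of $(X,U)$, and $P$ is admissible and mixing. Given $(X,Y)$, the $U_t$ in \eqref{eq:null} are independent and uniform on their cells, so they can be identified with the randomized PIT.

We write $\Ent$ for Shannon entropy, with natural logarithms, and define
\[
H=E_P[-\log p(Y_t|W_t)],\qquad D(Q)=E_Q\log\frac{Q(Y_t|\Omega_t)}{p(Y_t|W_t)}.
\]
The divergence rate $D(Q)$ is the log score per period lost by using the model. It vanishes only under $H_0$. Our object is
\[
\Delta=\sup\{D(Q):Q\text{ admissible and invisible}\}.
\]
Call $Q$ \emph{matched} if $(W_t,Y_t)$ has the same law as under $P$. In that case $\theta_0$ is a pseudo-true value and $D(Q)=H-\Ent_Q(Y_t|\Omega_t)$. If also $D(Q)>0$, the model is false at every parameter value, because $Q(\cdot|\Omega_t)$ is not a function of $W_t$.

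Under Assumption 1, let $\mu_y$ be the law of $p(1|X_t,y)$, for $y=0,1$. The measures $\mu_0$ and $\mu_1$ are mutually singular exactly when $p_t$ reveals $Y_{t-1}$ almost surely. Let $[x]$ denote the cell containing $x$ in a finite Borel partition of $\mathbb R^d$, and put
\[
h=\sup\Ent([X_t]),\qquad h_0=\sup\Ent_P([X_t]\,|\,p_t,Y_{t-1}),
\]
with suprema over all such partitions. Thus $h$ is the entropy of $\mu$ if $\mu$ is discrete, and is infinite otherwise.

\begin{prop}\label{prop:main}
Under Assumption 1,
\[
\Delta=\begin{cases}\min\{H,h_0\}&\text{if $\mu_0$ and $\mu_1$ are mutually singular},\\
\min\{H,h\}&\text{otherwise}.\end{cases}
\]
The supremum is approached by matched laws. In particular, if $\mu$ is not a point mass, iid uniform transforms imply $H_0$ among admissible laws if and only if $(X_t,Y_{t-1})$ is $P$-almost surely a function of $p_t$.
\end{prop}

The amount of overlap between $\mu_0$ and $\mu_1$ does not appear in the formula. Any overlap makes the entire entropy of the covariates available. Static models have $\mu_0=\mu_1$ and always fall in the second case.

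\begin{cor}\label{cor:threshold}
Consider model \eqref{eq:probit} under Assumption 1, with $d=1$ and $\beta\ne0$.

(a) Suppose that $X_t$ has a density that is positive on an interval of length $\lambda\in(0,\infty]$ and zero elsewhere. Then $\Delta=0$ if $|\delta|\ge|\beta|\lambda$, and $\Delta=H$ if $|\delta|<|\beta|\lambda$.

(b) Suppose that $X_t$ has finite support. Then $\Delta=\min\{H,h\}$ if $\delta=\beta(x-x')$ for two support points $x,x'$, possibly equal. Otherwise $\Delta=0$.
\end{cor}

The value $\Delta=H$ means that the conditional entropy of the outcome can be arbitrarily small. With a fair dummy regressor this happens for $\delta\in\{0,\beta,-\beta\}$, while for every other $\delta$ nothing is missed. Bounded regressors keep the choice probabilities away from zero, as Kheifets and Velasco (2013) assume, so the failure is not caused by extreme forecasts.

Serial dependence in a continuous regressor does not remove the problem, and neither do further lags or categories.

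\begin{prop}\label{prop:markov}
Under Assumption 2, for every $\varepsilon>0$ there is an admissible, invisible and matched law $Q$ with $\Ent_Q(Y_t|\Omega_t)<\varepsilon$. Hence $\Delta\ge H$.
\end{prop}

The information set $\Omega_t$ contains only observed variables. Since $1-\max_yq_y\le-\sum_yq_y\log q_y$ for any probability vector $q$, a forecaster who knows $Q$ predicts $Y_t$ with error probability below $\varepsilon$.

The lower bounds in Propositions \ref{prop:main} and \ref{prop:markov} come from an explicit family of laws, which we call \emph{recycling laws} and construct in the Appendix. We now consider these laws when the parameter is estimated.

\ass{3} (Smoothness and linear expansion.) For $\theta$ near $\theta_0$,
\[
\sup_{j,w}|F_\theta(j|w)-F(j|w)|\le C\|\theta-\theta_0\|.
\]
Under the law $Q$ considered, $\sqrt T(\hat\theta-\theta_0)=T^{-1/2}\sum_{t=1}^T\ell(Y_t,W_t)+o_p(1)$, where $\sum_y\ell(y,w)p(y|w)=0$ and $E_P\|\ell(Y_t,W_t)\|^2<\infty$.

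\begin{prop}\label{prop:est}
Let $Q$ be a recycling law and let Assumption 3 hold. Then for every $n\ge1$ and $c>0$,
\[
\liminf_{T\to\infty}Q\Big(\sup_r|\hat V_{nT}(r)|\le c\Big)>0,
\qquad
\sup_r\big|E(\hat V_{nT}(r)\,|\,\mathrm{data})\big|=O_p(1).
\]
\end{prop}

Hence a Kolmogorov--Smirnov or Cram\'er--von Mises test of fixed order is inconsistent against $Q$ whenever its critical value converges in probability to a positive constant. The parametric bootstrap behaves in this way under the conditions that justify it. It uses the sample only through the covariates, the initial values and $\hat\theta$, and here the covariates have their null law and $\hat\theta\to\theta_0$. The second assertion shows that the nonrandomized statistics do not diverge. At the end of the Appendix we verify Assumption 3 for maximum likelihood in the usual binary probit and logit models.

\section{Examples in the original simulation design}

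Kheifets and Velasco (2013) simulate probit models with the regressor $X_t=0.8X_{t-1}+e_t$, where the $e_t$ are iid standard normal. Their static, dynamic and interaction specifications all satisfy Assumption 2. The laws in Proposition \ref{prop:markov} use the distant past, but invisible alternatives also exist with one or two omitted lags.

\medskip\noindent\textbf{Example 1.} Their static model is $p_t=\Phi(X_t)$. Let the outcomes instead follow the deterministic rule
\[
Y_t=1\{0.2X_t+X_{t-1}>0\}.
\]
The backward innovation $\tilde e_t=X_{t-1}-0.8X_t$ is standard normal and independent of $(X_r)_{r\ge t}$, and $Y_t=1\{X_t+\tilde e_t>0\}$. The later transforms are functions of $(X_r)_{r\ge t}$ and $(Z_r)_{r>t}$. Given these variables, $Y_t$ is Bernoulli with mean $\Phi(X_t)$, so $U_t$ is uniform. The transforms are therefore exactly iid uniform. The law is matched and $D(Q)=H$. By \eqref{eq:prod}, all population autocorrelations of the standardized discrete residuals vanish as well.

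\medskip\noindent\textbf{Example 2.} Let $p_t=\Phi(\pi_t)$ under Assumption 2, with $J=m=1$. Let $\mathcal B$ be the compact set of $x$ such that $a(y)+b(y)x\in[0,1]$ for some $y$. Choose a bounded function $\chi$, nonzero on a set of positive measure, with compact support disjoint from $\mathcal B$, that is orthogonal in $L^2(dx)$ to $1$, $p(1|\cdot,0)$ and $p(1|\cdot,1)$. Put
\[
R_{t-1}=\frac{\chi(X_{t-1})1\{|X_{t-2}|\le1\}}{f(X_{t-1}|X_{t-2})},\qquad
d_t=\varepsilon\,\frac{|b(Y_{t-1})|\,1\{0\le\pi_t\le1\}}{f(X_t|X_{t-1})}\,R_{t-1}.
\]
For small $\varepsilon>0$, the rule $Q(Y_t=1|\Omega_t)=p_t+d_t$ defines an admissible law, by the reset argument used for $P$.

Let $g$ be bounded with $\int_0^1g=0$. The conditional mean of $g(U_t)$ given $\Omega_t$ and the earlier transforms is $d_tk(\pi_t)$, for a bounded function $k$. Integrating over $X_t$ gives $\varepsilon R_{t-1}\int_0^1k$, which no longer involves $Y_{t-1}$. When $R_{t-1}\neq0$ we have $d_{t-1}=0$, so $U_{t-1}$ is uniform given $\Omega_{t-1}$ and the earlier transforms. Integrating over $U_{t-1}$ and then over $X_{t-1}$, and using $\int\chi=0$, gives $E(R_{t-1}|U_{t-1},U_{t-2},\ldots)=0$. Thus $Q$ is invisible.

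The other two orthogonality conditions give $E(R_{t-1}Y_{t-1})=0$. For bounded $\varphi$, integrating $d_t\varphi(W_t)$ over $X_t$ gives $R_{t-1}$ times an affine function of $Y_{t-1}$. Hence $E(d_t|W_t)=0$, and $\theta_0$ is a pseudo-true value.

\section{Conclusion}

For binary models with one lag and nondegenerate iid exogenous covariates, iid uniform transforms certify the model exactly when the forecast reveals both the covariate and the lagged outcome. Otherwise the transforms can hide the divergence rate given in Proposition \ref{prop:main}. With a Gaussian AR(1) regressor and a single index with nonzero slopes, they can hide essentially all the predictability of the outcomes. A test that is consistent in these settings must use more than the transforms. In Example 1 it is enough to compare them with the lagged regressor.

The exact formula is proved only under Assumption 1. For several lags or categories, or dependent covariates, we have the sufficient condition of Proposition \ref{prop:id} and the lower bound of Proposition \ref{prop:markov}, but no complete classification. The positive results concern identification and do not say how large a sample is needed.

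\section*{Appendix}

We write $X_{1:t}$ for $(X_1,\ldots,X_t)$, and similarly for other sequences.

\pf{Proposition \ref{prop:id}}
For $0\le j<J$ put
\[
\eta_t(j)=\frac{1\{Y_t=j\}-1\{Y_t=j+1\}}{p(Y_t|W_t)}.
\]
If $\Psi$ is continuously differentiable with compact support in $(0,1)$, then
\[
E[\Psi'(U_t)|\text{data}]=\frac{\Psi(F(Y_t|W_t))-\Psi(F(Y_t-1|W_t))}{p(Y_t|W_t)}
=\sum_{j=0}^{J-1}\eta_t(j)\Psi(F(j|W_t)).
\]
The transforms are conditionally independent given the data. If those dated in $\mathcal T$ are iid uniform, then $E\prod_{t\in\mathcal T}\Psi_t'(U_t)=0$ for all such functions $\Psi_t$. Therefore the signed measure
\begin{equation}\label{eq:measure}
\mathcal C\ \mapsto\ \sum_{(j_t)}E\Big[\prod_{t\in\mathcal T}\eta_t(j_t)\;1\big\{(F(j_t|W_t))_{t\in\mathcal T}\in\mathcal C\big\}\Big]
\end{equation}
on $(0,1)^{\mathcal T}$ vanishes. Here we use that it is finite if $p$ is bounded away from zero, and finite on compact sets if $J=1$.

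(a) For $J=1$ we have $\eta_t(0)=-(Y_t-p_t)/\{p_t(1-p_t)\}$ and $F(0|W_t)=1-p_t$, which gives \eqref{eq:prod}. Under the additional hypothesis, $\prod_{t<n}(Y_t-p_t)$ is a nonzero function of $p_{1:n}$ and can be cancelled.

(b) A one-to-one Borel map sends Borel sets to Borel sets. The vanishing of \eqref{eq:measure} therefore implies, for every $j_1,\ldots,j_n$,
\[
E\Big[\prod_{t=1}^n\eta_t(j_t)\,\Big|\,W_{1:n}\Big]=0.
\]
Since $m\ge1$, the vector $W_{1:n}$ determines $Y_{1:n-1}$. On the event $Y_{1:n-1}=y_{1:n-1}$ choose $j_t=\min\{y_t,J-1\}$ for $t<n$. The first $n-1$ factors are then known and nonzero, so $E[\eta_n(j)|W_{1:n}]=0$ for every $j<J$. The ratio $\Pr(Y_n=y|W_{1:n})/p(y|W_n)$ is thus constant in $y$, and must equal one. The last assertion follows by applying this to longer and longer windows ending at $t$ and using martingale convergence. \eop

\bigskip\noindent\textbf{Recycling laws.}
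Let Assumption 1 or 2 hold. Under $P$, the state $\Sigma_t=(X_t,S_{t+1})$ is a Markov chain. Let $P_\sigma$ be the law generated by \eqref{eq:null} from $\Sigma_0=\sigma$. A \emph{block} of length $N$ is $B=(\Sigma_0,X_{1:N},Y_{1:N})$.

A \emph{release} of length $N$ consists of three variables. The \emph{word} $\omega$ is a function of $B$ with finitely many values. The \emph{side variable} $A$ is a function of $B$ with values in a Euclidean space. The \emph{label} $\tau\in\{0,\ldots,N\}$ is a function of $B$ and of auxiliary coins that are independent of $(X,U)$. We require, for every $\sigma$:
\begin{itemize}
\item[(R)] Under $P_\sigma$, on $\{\tau>0\}$, $\omega$ is independent of $(U_{1:N},\Sigma_N)$ given $(\tau,A)$.
\end{itemize}
Put $\iota=-\log P_{\Sigma_0}(\omega|\tau,A)$ if $\tau>0$, evaluated at the realized values, and put $\iota=0$ if $\tau=0$.

\begin{lemma}\label{lem:recycle}
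Let $\kappa>0$. Suppose that there are releases of every large length $N$ with $P(\iota\ge\kappa N)\to1$. Then for every $\varepsilon>0$ there is an admissible, invisible and matched law $Q$ with
\[
\Ent_Q(Y_t|\Omega_t)<(H-\kappa)_++\varepsilon .
\]
\end{lemma}

\pf{Lemma \ref{lem:recycle}}
\emph{Step 1: from a block to a seed.} Split $[0,1)$ into consecutive intervals with lengths $P_\sigma(\omega=\cdot\,|\tau,A)$. If $\tau>0$, let $I$ be the interval of the realized word. If $\tau=0$, let $I=[0,1)$. Then $I$ is a function of $(B,\tau)$ and $|I|=e^{-\iota}$. Draw $\xi'$ uniformly from $I$ with fresh randomness. By (R), under $P_\sigma$ the \emph{seed} $\xi'$ is uniform on $[0,1)$ and independent of $(U_{1:N},\Sigma_N)$.

\emph{Step 2: from a seed to a block.} Given $\sigma$ and $\xi\in[0,1)$, start with the interval $[0,1)$ and repeat the following for $t=1,\ldots,N$. Draw $X_t$ from $M(X_{t-1},\cdot)$ with fresh randomness. Split the current interval into consecutive pieces in the proportions $p(\cdot|W_t)$. Let $Y_t$ be the number of the piece containing $\xi$, and retain that piece. The final interval $I^*$ has length $e^{-\iota^*}$, where
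\[
\iota^*=-\sum_{t=1}^N\log p(Y_t|W_t).
\]
If $\xi$ is uniform, the block has law $P_\sigma$.

\emph{Step 3: the law $Q$.} A \emph{cycle} consists of $K$ successive blocks, each started from the final state of the one before. The first block of a cycle receives a fresh uniform seed. Every other block receives the seed that Step 1 produces from its predecessor. The transforms are computed from the resulting data with independent noise $Z_t$.

Let a cycle start at time $0$. Let $\mathcal H_k$ be generated by everything before the cycle, by $\Sigma_0,\Sigma_N,\ldots,\Sigma_{kN}$ and by $U_{1:kN}$. We claim that, for $0\le k<K$:
\begin{itemize}
\item[(C)] Given $\mathcal H_k$, block $k+1$ together with its transforms and label has law $P_{\Sigma_{kN}}$.
\end{itemize}
By Step 2, (C) holds if the seed of block $k+1$ is uniform and independent of $\mathcal H_k$. This is true for $k=0$. If (C) holds for $k$, Step 1 shows that the next seed is uniform and independent of $\mathcal H_{k+1}$. The claim follows by induction.

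By (C), the transforms in a cycle are iid uniform and independent of everything before the cycle. Also by (C), the states at the ends of blocks form a Markov chain with the $N$-step kernel of $P$. A cycle depends on the past only through its initial state. If that state has its stationary law under $P$, the cycles form a stationary Markov chain, which is ergodic because $P$ is mixing. Extend this chain to all integer times, and shift the origin by an independent \emph{phase} that is uniform on $\{0,\ldots,KN-1\}$.

The resulting law $Q$ of $(X,Y)$ is what we call a recycling law. It is stationary, ergodic and invisible. It is admissible because each $X_t$ is drawn from $M$ with fresh randomness. It is matched because each block has its null law.

\emph{Step 4: entropy.} Since there is no feedback, $Y_t$ is independent of future covariates given $\Omega_t$. By stationarity and the chain rule,
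\begin{equation}\label{eq:chain}
T\Ent_Q(Y_t|\Omega_t)=\Ent_Q\big(Y_{1:T}\,\big|\,(X_r)_{r\in\mathbb Z},(Y_r)_{r\le0}\big).
\end{equation}
Revealing the phase lowers the right side by at most $\log(KN)$. The incomplete blocks at the two ends contribute at most $2N\log(J+1)$. The first block of each cycle contributes at most $N\log(J+1)$.

Consider any other block, and index its dates by $1,\ldots,N$. Revealing the label of its predecessor costs at most $\log(N+1)$ and determines the interval $I$ from which its seed $\xi$ was drawn. Its contribution is therefore at most
\[
\log(N+1)+\Ent(Y_{1:N}|I,\Sigma_0,X_{1:N})
=\log(N+1)+E\log\frac{|I|}{|I\cap I^*|},
\]
because $\xi$ is uniform on $I$ given $(I,\Sigma_0,X_{1:N})$. Given only $(\Sigma_0,X_{1:N})$, the seed is uniform on $[0,1)$, so given the whole block it is uniform on $I^*$.

Let $v|I|$ and $v^*|I^*|$ be the distances from $\xi$ to the nearest endpoints of $I$ and $I^*$. Each of $v$ and $v^*$ is uniform on $[0,1/2]$, so $E(-\log v)=E(-\log v^*)=1+\log2$. Moreover,
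\[
|I\cap I^*|\ge\min\{v|I|,v^*|I^*|\}\ge vv^*\min\{|I|,|I^*|\}.
\]
With $\iota$ referring to the preceding block, it follows that
\[
E\log\frac{|I|}{|I\cap I^*|}\le E(\iota^*-\iota)_++4\le E|\iota^*-NH|+E(NH-\iota)_++4.
\]
Each of $\iota^*$ and $\iota$ has the same marginal law as under $P$. The first term on the right is $o(N)$ by the $L^1$ ergodic theorem. The second is at most $N(H-\kappa)_++NH\,P(\iota<\kappa N)$. Dividing \eqref{eq:chain} by $T$ and letting $T\to\infty$, we obtain
\[
\Ent_Q(Y_t|\Omega_t)\le\frac{\log(J+1)}K+(H-\kappa)_++o(1)\qquad(N\to\infty).
\]
Take $K$ and $N$ large. \eop

\pf{Proposition \ref{prop:main}}
\emph{Lower bounds.} The null law shows that $\Delta\ge0$. Under its hypothesis, Lemma \ref{lem:recycle} gives matched laws with $D(Q)>\min\{H,\kappa\}-\varepsilon$. It suffices to verify that hypothesis for $0<\kappa<h_0$ in all cases, and for $0<\kappa<h$ when $\mu_0$ and $\mu_1$ are not mutually singular.

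Let $\kappa<h_0$, and choose a partition with $\Ent_P([X_t]|p_t,Y_{t-1})>\kappa$. Take
\[
\omega=([X_1],\ldots,[X_{N-1}]),\qquad A=(p_{1:N-1},Y_{1:N-1}),\qquad\tau=1.
\]
Under $P_\sigma$ and given $A$, the variables $X_1,\ldots,X_{N-1}$ are independent. The law of $X_t$ is $\mu$ conditioned on the value of $p(1|\cdot,Y_{t-1})$. The transforms $U_{1:N-1}$ are functions of $A$ and $Z_{1:N-1}$, and date $N$ depends only on $Y_{N-1}$ and fresh randomness. Hence (R) holds. Also $\iota=-\sum_{t<N}\log P([X_t]|p_t,Y_{t-1})$, and the ergodic theorem gives $P(\iota\ge\kappa N)\to1$.

Now suppose that $\nu=\mu_0\wedge\mu_1$ has mass $c>0$. Let $\kappa<h$, and choose a partition with $\Ent([X_t])>\kappa$. Put $n=N-\lceil\sqrt N\rceil$ and $\omega=([X_1],\ldots,[X_n])$, and let $A$ be constant. At each date $t=n+1,\ldots,N-1$, toss a coin with success probability
\[
\frac{d\nu}{d\mu_{Y_{t-1}}}(p_t).
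\]
Let $\tau$ be the date of the first success, with $\tau=0$ if there is none.

Use the representation \eqref{eq:null}, in which $X$ is independent of $U$. Given the whole sequence $U$ and the history through $t-1$, the probability of a success with $p_t\in\mathcal C$ is $\nu(\mathcal C)$, whatever the value of $Y_{t-1}$. Hence
\[
P_\sigma(\tau=t,\ p_t\in\mathcal C\,|\,U,X_{1:n})=(1-c)^{t-n-1}\nu(\mathcal C),\qquad n<t<N.
\]
On $\{\tau>0\}$ we have $Y_\tau=1\{U_\tau>1-p_\tau\}$. So $\Sigma_N$ is a function of $(\tau,p_\tau,U)$ and of the fresh covariates $X_{\tau+1:N}$. This proves (R), and also shows that $\omega$ is independent of $\tau$. Finally, $P(\tau=0)=(1-c)^{N-1-n}\to0$, and on $\{\tau>0\}$ we have $\iota=-\sum_{t\le n}\log\mu([X_t])$. The law of large numbers gives $P(\iota\ge\kappa N)\to1$.

\emph{The upper bound $H$.} Let $Q$ be admissible and invisible. Proposition \ref{prop:id}(a) gives $E_Q(Y_t|p_t)=p_t$. Since $X_t$ is independent of $Y_{t-1}$, the number $q=Q(Y_t=1)$ solves
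\[
q=(1-q)\int p(1|x,0)\,d\mu+q\int p(1|x,1)\,d\mu .
\]
Both integrals lie in $(0,1)$, so the solution is unique. Therefore $W_t$ and $(p_t,Y_t)$ have the same laws as under $P$. It follows that $E_Q[-\log p(Y_t|W_t)]=H$ and
\[
D(Q)=H-\Ent_Q(Y_t|\Omega_t)\le H.
\]

\emph{The upper bound $h$.} We may assume $h<\infty$, so that $\mu$ is discrete. Write $\MI$ for mutual information under $Q$, and put $C_t=(Y_0,X_{1:t})$. Knowing $(C_t,U_{1:t-1})$ is almost surely the same as knowing $(C_t,Y_{1:t-1},Z_{1:t-1})$. Given these variables, $U_t$ has density $Q(Y_t=y|C_t,Y_{1:t-1})/p(y|W_t)$ on the cell of $y$. Given $U_{1:t-1}$ alone, it is uniform. Thus
\[
\MI(C_t;U_t|U_{1:t-1})=H-\Ent_Q(Y_t|X_{1:t},Y_{0:t-1}),
\]
which increases to $D(Q)$ as $t\to\infty$. On the other hand,
\[
\sum_{t=1}^T\MI(C_t;U_t|U_{1:t-1})\le\MI(C_T;U_{1:T})\le\Ent(C_T)\le Th+\log2 .
\]
Hence $D(Q)\le h$.

\emph{The upper bound $h_0$ in the singular case.} Now $Y_{t-1}$ is $Q$-almost surely a function of $p_t$. By Proposition \ref{prop:id}(a), $\Ent_Q(Y_t|p_{1:t},Y_{0:t-1})=H$. Fix a finite partition and put $k_t=\Ent_Q([X]_{1:t}|p_{1:t},Y_{0:t})$, with $k_0=0$. Then
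\begin{align*}
H-\Ent_Q(Y_t|[X]_{1:t},p_{1:t},Y_{0:t-1})
&=\MI([X]_{1:t};Y_t|p_{1:t},Y_{0:t-1})\\
&=\Ent_Q([X]_{1:t}|p_{1:t},Y_{0:t-1})-k_t\\
&\le k_{t-1}+h_0-k_t .
\end{align*}
The last step uses that $W_t$ has its null law. The left side is nondecreasing in $t$ by stationarity, and its averages over $t\le T$ are at most $h_0$. So it is at most $h_0$ for every $t$. Refine the partition along a sequence that generates the Borel sets, and then let $t\to\infty$. Martingale convergence gives $D(Q)\le h_0$.

For the last assertion of the proposition, note that $H>0$, that $h>0$ unless $\mu$ is a point mass, and that $h_0=0$ exactly when $X_t$ is almost surely a function of $(p_t,Y_{t-1})$. \eop

\pf{Corollary \ref{cor:threshold}}
Since $\beta\ne0$ and $G$ is strictly increasing, $h_0=0$. In (a) we have $h=\infty$. The two laws of the index have positive densities on intervals of length $|\beta|\lambda$ that differ by a shift of $\delta$. They are mutually singular exactly when $|\delta|\ge|\beta|\lambda$. In (b) they fail to be mutually singular exactly when they share an atom. Apply Proposition \ref{prop:main}. \eop

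\pf{Proposition \ref{prop:markov}}
We verify the hypothesis of Lemma \ref{lem:recycle} with $\kappa=H$. Put $L=\lceil e^{(\kappa+1)N}\rceil$ and
\[
\omega=\Big\lfloor L\int_{-\infty}^{X_1}f(x|X_0)\,dx\Big\rfloor .
\]
Under each $P_\sigma$ this word is uniform on $L$ values. Let $A$ be constant.

To define the label, run successive trials of $m+1$ periods, starting at $r=1,m+2,2m+3,\ldots$. For the trial starting at $r$, put
\[
z=(\pi_{r+1},\ldots,\pi_{r+m},X_{r+m+1}),\qquad
\gamma=f(X_{r+m+1}|X_{r+m})\prod_{t=r+1}^{r+m}\frac{f(X_t|X_{t-1})}{|b(S_t)|}.
\]
Use the representation \eqref{eq:null}, and condition on the whole sequence $U$ and on the history through $r$, including earlier coins. Each $S_t$ is determined by these variables and the indices preceding $\pi_t$. So each coordinate of $z$ is, given the earlier ones, an invertible affine function of the corresponding covariate. Hence $\gamma$ is the conditional density of $z$ at its realized value.

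On the event $\mathcal E_r=\{|X_r|\le1,\ z\in[0,1]^{m+1}\}$, all the covariates in $\gamma$ lie in a fixed compact set. Thus $\gamma\ge c$ there, for a constant $c>0$. Declare the trial a success with probability $c\,1_{\mathcal E_r}/\gamma$, which is a function of the observed covariates and outcomes. Given $U$ and the history through $r$, a success then has probability $c\,1\{|X_r|\le1\}$, and given a success, $z$ is uniform on $[0,1]^{m+1}$. Let $\tau$ be the final date of the first successful trial if that date is at most $N$. Otherwise let $\tau=0$.

We check (R) in two steps. First consider the conditional joint law of the success indicator and $X_{r+m+1}$. Its success part is $c\,1\{|X_r|\le1\}$ times the uniform law on $[0,1]$. Its failure part is $M^{m+1}(X_r,\cdot)$ minus the success part, because $X$ is independent of $U$. Both parts depend only on $X_r$. The indicators and the covariates at the ends of the trials therefore form a Markov chain, started from $X_1$, whose law does not depend on $U$. So $(\omega,\tau)$ is independent of $U$.

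Second, the outcomes $Y_{r+1},\ldots,Y_{r+m}$ are functions of $(z,U)$, because the model depends on $W_t$ only through the index. Hence so are $S_{r+m+1}$, $Y_{r+m+1}$ and $\Sigma_{r+m+1}$. Given $(\omega,\tau,U)$ with $\tau>0$, the vector $z$ of the successful trial is uniform. The conditional law of $\Sigma_\tau$, and therefore that of $\Sigma_N$, depends only on $(\tau,U)$. The two steps together prove (R).

Since $X$ is mixing, almost surely infinitely many trials start with $|X_r|\le1$. By the conditional Borel--Cantelli lemma some trial succeeds, so $P(\tau=0)\to0$ as $N\to\infty$. Let $\rho$ be the $P_{\Sigma_0}$-probability of the realized label. On $\{\tau>0\}$ we have $\iota\ge\log L+\log\rho$. There are at most $N+1$ labels, so $P(\rho<e^{-N})\le(N+1)e^{-N}$. Hence $P(\iota\ge\kappa N)\to1$. \eop

\pf{Proposition \ref{prop:est}}
Since $U_t=(1-Z_t)F(Y_t-1|W_t)+Z_tF(Y_t|W_t)$, with probability tending to one we have $\max_t|\hat U_t-U_t|\le\eta:=C\|\hat\theta-\theta_0\|$. Then
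\[
1\{U_t\le u-\eta\}\le1\{\hat U_t\le u\}\le1\{U_t\le u+\eta\},
\]
and therefore
\begin{equation}\label{eq:sandwich}
\sup_r|\hat V_{nT}(r)|\le\sup_r|V_{nT}(r)|+nC\sqrt T\|\hat\theta-\theta_0\|.
\end{equation}

We show that $(V_{nT},\Lambda_T)$ converges weakly to a centered Gaussian element, where $\Lambda_T=T^{-1/2}\sum_t\ell(Y_t,W_t)$. The $U_t$ are iid. Splitting the dates by their residue modulo $n$ writes $V_{nT}$ as a weighted sum of $n$ multivariate empirical processes of iid vectors. Hence $V_{nT}$ is asymptotically tight with continuous limits, and $\sup_TE\sup_r|V_{nT}(r)|<\infty$.

For the finite-dimensional distributions, telescope the difference of products in $V_{nT}$ and shift the indices. This gives
\[
\sqrt T\,V_{nT}(r)=\sum_{t=n}^Tg_r(U_t,\ldots,U_{t-n+1})+O(1),
\]
where $g_r$ is bounded and integrates to zero in its first argument. Condition on the phase. By (C), the transforms in a cycle are iid uniform given everything before it. So the sum of the $g_r$ terms over a cycle has conditional mean zero. The sum of $\ell(Y_t,W_t)$ over a block has mean zero under every $P_\sigma$, so by (C) its sum over a cycle also has conditional mean zero. The cycle sums are thus stationary, ergodic, square integrable martingale differences. The normalized partial sums of such a sequence are asymptotically centered normal (Billingsley, 1961). Incomplete cycles are negligible, and the limit does not depend on the phase. This proves the joint convergence.

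A centered Gaussian law on a separable Banach space gives positive probability to every open ball about zero. The portmanteau theorem, the expansion of $\hat\theta$ and \eqref{eq:sandwich} now give the first assertion. For the second, take conditional expectations in \eqref{eq:sandwich} given the data, and use Jensen's inequality and the bound on $E\sup_r|V_{nT}(r)|$. \eop

\bigskip\noindent\textbf{Assumption 3 for maximum likelihood.}
Consider a binary probit or logit with an index that is linear in $\theta$ and affine in $X_t$. Suppose that $\theta_0$ is an interior point, $E\|X_t\|^2<\infty$, and the information matrix is nonsingular. The Lipschitz condition holds if $X_t$ is bounded. It also holds if $X_t$ is scalar with nonzero slopes, because $(1+|x|)G'(a+bx)$ is then bounded for $(a,b)$ near their true values.

The log likelihood is concave, and its second derivatives are dominated by a multiple of $1+\|X_t\|^2$. A recycling law is ergodic and matched, so the averaged log likelihood and Hessian have the same limits as under $P$. The normalized score is $O_p(1)$ by the martingale argument above. The usual consistency and Taylor expansion arguments for concave criteria (Newey and McFadden, 1994) then give the expansion, with $\ell$ equal to the inverse information matrix times the score.

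\end{document}
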